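\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\FCC}{\mathcal{C}_{\mathtt{FCC}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Frob}[1]{\left\|#1\right\|_F}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vl}{\mathbf{l}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}

\title{The Exact Communication Cost of Compressing the Chebyshev Recursion}
\author{Claude}
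\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much compressed communication it takes to reproduce $K$ rounds of exact linear gossip, that is, to apply a bounded polynomial of degree $K$ in the gossip matrix with relative squared error $\epsilon$. Ascent-gossip, the routine behind the near-optimal regret bounds of Yang et al.\ (2026b), pays for each step of the Chebyshev recursion with logarithmically many calls to an $\omega$-contractive compressor. A sender knows its own errors and can repair them later, so one may hope to amortize this logarithm. We prove that this is impossible, and we determine the worst-case cost with its leading constant as $K\to\infty$ and $\epsilon\to0$. For linear algorithms, one exact step costs $\ln(K^2/\epsilon)/\ln\frac1{1-\omega}$ rounds with general contractive compressors, and $\ln(K/\epsilon)/\ln\frac1{1-\omega}$ rounds with rescaled unbiased ones. For arbitrary interactive algorithms that know the network, it costs $\frac12\log_2(K/\epsilon)$ bits per coordinate and link on Gaussian inputs. In particular, following accelerated gossip for $\Theta(\rho^{-1/2})$ steps on a network of spectral gap $\rho$ can require $\Omega(\ln\rho^{-1})$ bits per coordinate and step.
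\end{abstract}

\section{Introduction}

Gossip is the basic communication primitive of decentralized online learning. There are $n$ learners on an undirected graph, and learner $i$ holds the $i$-th column of a matrix $X\in\R^{d\times n}$. One exchange between neighbors multiplies $X$ by a gossip matrix $P$ with spectral gap $\rho$, so $K$ exchanges can apply any polynomial of degree $K$ in $P$. The main example is accelerated gossip (Liu and Morse, 2011), which computes $Xp_K(P)$ for
\begin{equation}\label{eq:acc}
p_{k+1}(\lambda)=(1+\theta)\lambda p_k(\lambda)-\theta p_{k-1}(\lambda),\qquad p_{-1}=p_0=1,\qquad \theta=\frac1{1+\sqrt{2\rho-\rho^2}}.
\end{equation}

Yang et al.\ (2026b) recently ran this recursion with an $\omega$-contractive compressor, and obtained regret bounds that are optimal up to logarithms. They observe that the recursion amplifies compression errors. Their method, Ascent-gossip, therefore replaces each exact message by $\lceil2\omega^{-1}\ln(49/\rho)\rceil$ compressed ones, using the fast compressed communication ($\mathtt{FCC}$) of Huang et al.\ (2022). On the natural time scale $K=\rho^{-1/2}$, this is about $4\omega^{-1}\ln K$ rounds per step.

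It is not clear that every message must be so accurate before the recursion moves on. Compression errors are known to the sender. The learners could continue with crude messages, merge the errors of many steps, and propagate one correction for all of them. This leads to our question: \emph{how many compressed messages is one exact step of the Chebyshev recursion really worth?}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{Cost per step of reproducing $K$ exact steps, up to factors $1+o(1)$. Here $\mu=\ln\frac1{1-\omega}\ge\omega$, and $\omega$ is bounded away from $1$. The first row is the setting that Ascent-gossip uses for the recursion \eqref{eq:acc}, written with $K=\rho^{-1/2}$. The other rows are worst cases over bounded polynomials and networks.}\label{tab}
\begin{tabular}{@{}ccccc@{}}
\toprule
Source & Messages & Algorithms & Upper bound & Lower bound\\
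\midrule
Yang et al.\ (2026b) & contractive & Ascent-gossip & $4\omega^{-1}\ln K$ & $-$\\
\midrule
This work & contractive & linear & $\mu^{-1}\ln(K^2/\epsilon)$ & $\mu^{-1}\ln(K^2/\epsilon)$\\
This work & rescaled unbiased & linear & $\mu^{-1}\ln(K/\epsilon)$ & $\mu^{-1}\ln(K/\epsilon)$\\
This work & bits & all & $\frac d2\log_2(K/\epsilon)$ & $\frac d2\log_2(K/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

To answer it, we first add an error-feedback term to the recursion. With this term, a compression error is amplified by at most a factor of two at any later step. This gives the upper bounds in Table~\ref{tab} for every bounded polynomial and every network.

We then prove matching lower bounds, which show that refining each message on the spot is asymptotically the best possible schedule. For linear algorithms, the proof computes one determinant in two ways. Causality fixes it in terms of the number of rounds, while the oscillation of the polynomial forces it to be large. For arbitrary algorithms, we build a network on which the recursion sends about $K$ running sums along every path of a certain family, and we bound the information that such paths must carry. We are not aware of an earlier lower bound for this task in which the cost per step grows with $K$.

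Both lower bounds apply, up to constants, to the recursion \eqref{eq:acc} itself. They concern reproducing its iterates. They do not show that a logarithm is needed for consensus or for regret, where an algorithm may choose a different polynomial.

\section{Related Work}

We review three lines of work here. The origins of our proof techniques are discussed in Appendix~\ref{app:related}.

\subsection{Gossip with Compressed Communication}
Choco-gossip (Koloskova et al., 2019) converges for every contractive compressor but is not accelerated. Toghani and Uribe (2021) add momentum, and their guarantee needs a very accurate compressor. In online learning, Wan et al.\ (2024) use exact accelerated gossip, while Yang et al.\ (2026a) and Zhou et al.\ (2026) use Choco-gossip. Ascent-gossip combines acceleration with arbitrary contractive compressors. The lower bound of Yang et al.\ (2026a) charges a delay of $\omega^{-1}$ per hop, and so contains no logarithm in $\rho^{-1}$.

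\subsection{Quantized Graph Filters}
Polynomials in a graph matrix, usually in the Chebyshev basis, are standard in distributed signal processing (Shuman et al., 2018) and graph neural networks (Defferrard et al., 2016). Nobre and Frossard (2019) optimize the allocation of bits for such filters. Ben Saad et al.\ (2020) analyze dithered quantization, and Zheng et al.\ (2025) reduce the noise by error feedback. These works analyze particular implementations, whereas we ask what the best implementation can achieve.

\subsection{Lossy Computation over Networks}
Su and El Gamal (2009) give cut-set bounds for distributed averaging. Yang, Grover and Kar (2016) show that distortion accumulates when a Gaussian sum is computed on a tree, and find the optimal rate as the distortion vanishes. On a path of $m$ sources with relative error $\eta$, their bound loses an additive term of order $\eta m$ per link, which is too large for our purpose. Braverman et al.\ (2020, 2024) prove logarithmic memory lower bounds for estimating a sum of coin flips in a stream, with direct sums for few passes. Our Lemma~\ref{lem:walk} is a Gaussian relative of these results, in the form that our reduction needs.

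\section{Preliminaries}

This section fixes the task and the two models of communication.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, and $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ for singular values. The Chebyshev polynomials are given by $T_k(\cos\phi)=\cos k\phi$. For a function $g$ on $[-1,1]$, let $\av g=\frac1\pi\int_0^\pi g(\cos\phi)\,d\phi$ and $\hat g(k)=\av{gT_k}$. A polynomial thus equals $\hat g(0)+2\sum_{k\ge1}\hat g(k)T_k$. We assume $K\ge2$ and $0<\epsilon\le1/2$. The symbol $o(1)$ denotes a quantity that vanishes as $\min\{K,1/\epsilon\}\to\infty$, uniformly in $n$, $d$, $\omega$ and the number of rounds. In particular, our lower bounds hold up to a constant factor for every small fixed $\epsilon$.

\begin{assumption}[Gossip matrix]\label{ass:P}
The matrix $P$ is symmetric, doubly stochastic and positive semidefinite, with $\rho=1-\lambda_2(P)>0$. Learners $i\ne j$ are neighbors when $P_{ij}>0$.
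\end{assumption}

\begin{assumption}[Contractive compressor]\label{ass:C}
For some $\omega\in(0,1)$ and all $\vv\in\R^d$, we have $\E\norm{\C(\vv)-\vv}^2\le(1-\omega)\norm\vv^2$. Different calls use independent randomness.
\end{assumption}

\begin{assumption}[Rescaled unbiased compressor]\label{ass:U}
In addition, $\E\,\C(\vv)=\omega\vv$ for all $\vv$.
\end{assumption}

\paragraph{Remark.} An unbiased compressor of relative variance at most $\omega^{-1}-1$ satisfies both assumptions after multiplication by $\omega$. Two examples are Rand-$k$, with $\omega=k/d$, and the erasure compressor, which returns $\vv$ with probability $\omega$ and zero otherwise. Throughout, $\mu=\ln\frac1{1-\omega}$.

\medskip
The procedure $\FCC(\vv,M)$ starts from the estimate zero. In each of $M$ rounds, it transmits the compressed difference between $\vv$ and the estimate, and adds this message to the estimate.

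\begin{lemma}[Huang et al., 2022, Lemma 2]\label{lem:fcc}
Under Assumption~\ref{ass:C}, $\E\norm{\FCC(\vv,M)-\vv}^2\le(1-\omega)^M\norm\vv^2$.
\end{lemma}

\paragraph{The task.} Let $A=2P-I$, whose spectrum lies in $[-1,1]$. A \emph{filter of degree $K$} is a real polynomial $f$ of degree at most $K$ with $|f|\le1$ on $[-1,1]$. Learner $i$ outputs the $i$-th column of a matrix $Y$. An algorithm is \emph{$\epsilon$-accurate} for $f$ if
\[
\E\Frob{Y-Xf(A)}^2\le\epsilon\Frob X^2\qquad\text{for all }X.
\]
It is \emph{$\epsilon$-accurate on Gaussian inputs} if the left side is at most $\epsilon nd$ when $X$ has independent standard normal entries. The second requirement is weaker than the first.

\paragraph{Linear algorithms.} In round $t\in[N]$, a linear algorithm compresses each column of a matrix $Z_t$ and transmits $Q_t=\C(Z_t)$, where
\begin{equation}\label{eq:lin}
Z_t=b_tX+\sum_{s<t}Q_s(u_{ts}I+u'_{ts}A),\qquad Y=aX+\sum_{t=1}^NQ_t(c_tI+c'_tA).
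\end{equation}
The scalar coefficients are fixed in advance and may depend on $P$, $f$, $\omega$ and $\epsilon$. The class allows unlimited memory, momentum, error feedback and time-varying step sizes. It contains Choco-gossip and Ascent-gossip with zero initial replicas. Some restriction is natural in this model, because an unrestricted algorithm can encode an arbitrary integer in the magnitude of a single compressed vector.

\paragraph{General algorithms.} To remove the restriction, we count bits. The learners know $P$ and share unlimited randomness. In each of $N$ rounds, each learner sends each neighbor a word from a prefix-free binary code. The code may depend on the link, the round, the shared randomness and the past words on that link. The word is an arbitrary function of what the sender knows. The \emph{cost} is the largest expected number of bits sent in one direction over one link.

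\section{Main Results}

We begin with the algorithm and its guarantees, and then give the two lower bounds.

\subsection{A Chebyshev Recursion with Error Feedback}

In the plain recursion $V_{k+1}=2V_kA-V_{k-1}$, an error propagates through Chebyshev polynomials of the second kind, which can be as large as $K$. Algorithm~\ref{alg} makes each learner subtract twice its own error one step later. The error then propagates through polynomials of the first kind, which are bounded by one. Here $\mathtt{Send}$ is a routine, applied to each column, that leaves the sender and its neighbors with a common estimate.

\begin{algorithm}[t]
\caption{Compressed Chebyshev filtering}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $X$, a filter $f$ of degree $K$, and a routine $\mathtt{Send}$
\STATE Set $V_0=X/2$ and $V_{-1}=\hat V_{-1}=0$
\FOR{$k=0,\dots,K-1$}
\STATE $\hat V_k=\mathtt{Send}(V_k)$
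\STATE $V_{k+1}=2\hat V_kA-2\hat V_{k-1}+\one\{k\ge2\}\,V_{k-1}$
\ENDFOR
\STATE \textbf{Output:} $Y=\hat f(0)X+2\sum_{k=1}^K\hat f(k)V_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
Let $f$ be a filter of degree $K$, let $\Lambda=1+\ln K$, and let Assumption~\ref{ass:P} hold.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:C}, Algorithm~\ref{alg} is $\epsilon$-accurate with
\[
\mathtt{Send}=\FCC(\cdot,M),\qquad M=\lceil\mu^{-1}\ln(64\Lambda^2K^2/\epsilon)\rceil.
\]
\item[(b)] Under Assumptions~\ref{ass:C} and~\ref{ass:U}, it is $\epsilon$-accurate with
\[
\mathtt{Send}=\frac{\FCC(\cdot,M)}{1-(1-\omega)^M},\qquad M=\lceil\mu^{-1}\ln(64\Lambda^2K/\epsilon)\rceil.
\]
\item[(c)] If $\mathtt{Send}$ rounds each entry independently and without bias to an adjacent multiple of $\Delta=\sqrt{\epsilon/K}/(2\Lambda)$, then the algorithm is $\epsilon$-accurate on Gaussian inputs. It uses $K$ rounds and has cost at most $(1+o(1))\frac{Kd}2\log_2(K/\epsilon)$.
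\end{enumerate}
\end{theorem}

\paragraph{Remark.} In (a) and (b), the algorithm is linear and uses $KM$ rounds. For $K=\rho^{-1/2}$ and constant $\epsilon$, the relative squared error of a message is of order $\rho$ in (a) and $\sqrt\rho$ in (b), up to logarithms. Ascent-gossip reduces it to order $\rho^2$.

\subsection{Lower Bounds for Linear Algorithms}

The hard network is the cycle, on which $A$ averages the two neighbors of each learner.

\begin{theorem}\label{thm:lin}
Let $f=T_K$, and consider an $N$-round linear algorithm on a cycle with $n\ge6\omega^{-1}K\ln(K/\epsilon)$ learners.
\begin{enumerate}
\item[(a)] If $d\ge n+4$ and the algorithm is $\epsilon$-accurate for every deterministic compressor satisfying Assumption~\ref{ass:C}, then $N\ge(1-o(1))\mu^{-1}K\ln(K^2/\epsilon)$.
\item[(b)] If it is $\epsilon$-accurate with Rand-$k$ or with the erasure compressor, then $N\ge(1-o(1))\mu^{-1}K\ln(K/\epsilon)$.
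\end{enumerate}
\end{theorem}

\paragraph{Remark.} These bounds match Theorem~\ref{thm:up} whenever $\omega$ is bounded away from $1$. They also give the exact price of bias. When $\epsilon=K^{-o(1)}$, general contractive compressors need twice as many rounds as rescaled unbiased ones with the same $\omega$.

\subsection{Lower Bounds for General Algorithms}

On the cycle, a nonlinear algorithm avoids the factor $\ln K$. Each learner rounds its input once, and the rounded inputs are relayed for $K$ rounds, at cost $O(Kd\ln(1/\epsilon))$. This fails on networks where too many inputs lie within distance $K$, and the next theorem shows that nothing can replace it.

\begin{theorem}\label{thm:bits}
For every sufficiently large $K$ and every $N$, there is a gossip matrix satisfying Assumption~\ref{ass:P}, with $\rho=\Theta(K^{-2})$, that has the following property. For every $d\ge1$, each $N$-round general algorithm that is $\epsilon$-accurate on Gaussian inputs for $f=T_K$ has cost at least
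\[
(1-o(1))\,\frac{Kd}2\log_2\frac K\epsilon.
\]
\end{theorem}

\paragraph{Remark.} The size of the network grows with $N$, but the bound does not depend on $N$. Comparing with Theorem~\ref{thm:lin}(b), one call to a rescaled unbiased compressor is worth $\frac12\log_2\frac1{1-\omega}$ bits per coordinate. This is the rate--distortion function of a Gaussian source at relative distortion $1-\omega$.

\medskip
The logarithm is caused by oscillation and is not special to $T_K$.

\begin{theorem}\label{thm:osc}
Fix $\gamma>0$, and let $f$ be a filter of degree $K$ whose total variation on $[-\frac12,\frac12]$ is at least $\gamma K$. The bounds of Theorems~\ref{thm:lin} and~\ref{thm:bits} hold for $f$, on the same networks, after multiplication by $\gamma^2/40$. Up to an absolute constant factor, they also hold for the iterate $Xp_K(P)$ of accelerated gossip \eqref{eq:acc}, and so does Theorem~\ref{thm:up}.
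\end{theorem}

\paragraph{Remark.} Fix a small $\epsilon$. On the network of Theorem~\ref{thm:bits}, reproducing $K=\Theta(\rho^{-1/2})$ steps of accelerated gossip costs $\Theta(d\rho^{-1/2}\ln\rho^{-1})$ bits per link. On the smallest cycle of Theorem~\ref{thm:lin}, with $1/K\le\omega\le1/2$, we have $\ln\rho^{-1}=\Theta(\ln K)$. There, a linear algorithm needs $\Omega(\omega^{-1}\ln\rho^{-1})$ rounds per step, which is the order used by Ascent-gossip.

\section{Conclusion and Future Work}

We determined the worst-case cost of reproducing $K$ steps of linear gossip with compressed messages, including the leading constant, in three settings. In each of them, refining every message to polynomially small error is asymptotically optimal.

Two questions remain. Our constants are sharp as $\epsilon\to0$, however slowly, but we do not know them for fixed $\epsilon$. We also do not know the cost of a filter that has degree $K$ and far fewer than $K$ oscillations.

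\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
L.~Ben Saad, B.~Beferull-Lozano, E.~Isufi. Quantization analysis and robust design for distributed graph filters. arXiv:2004.06692, 2020.

J.~Braslavsky, R.~Middleton, J.~Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. \emph{IEEE Trans.\ Automatic Control}, 2007.

M.~Braverman, K.~Efremenko, R.~Gelles, B.~Haeupler. Constant-rate coding for multiparty interactive communication is impossible. \emph{STOC}, 2016.

M.~Braverman, S.~Garg, D.~Woodruff. The coin problem with applications to data streams. \emph{FOCS}, 2020.

M.~Braverman, S.~Garg, Q.~Li, S.~Wang, D.~Woodruff, J.~Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.

M.~Defferrard, X.~Bresson, P.~Vandergheynst. Convolutional neural networks on graphs with fast localized spectral filtering. \emph{NeurIPS}, 2016.

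P.~Elias. Universal codeword sets and representations of the integers. \emph{IEEE Trans.\ Information Theory}, 1975.

X.~Huang, Y.~Chen, W.~Yin, K.~Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. \emph{NeurIPS}, 2022.

A.~Koloskova, S.~Stich, M.~Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. \emph{ICML}, 2019.

J.~Liu, A.~S.~Morse. Accelerated linear iterations for distributed averaging. \emph{Annual Reviews in Control}, 2011.

A.~Lubotzky, R.~Phillips, P.~Sarnak. Ramanujan graphs. \emph{Combinatorica}, 1988.

A.~Mayo, A.~Antoulas. A framework for the solution of the generalized realization problem. \emph{Linear Algebra Appl.}, 2007.

A.~Megretski, S.~Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{J.\ Math.\ Systems Estim.\ Control}, 1993.

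C.~Mullis, R.~Roberts. Synthesis of minimum roundoff noise fixed point digital filters. \emph{IEEE Trans.\ Circuits and Systems}, 1976.

I.~Nobre, P.~Frossard. Optimized quantization in distributed graph signal filtering. arXiv:1909.12725, 2019.

S.~Rajagopalan, L.~Schulman. A coding theorem for distributed computation. \emph{STOC}, 1994.

D.~Shuman, P.~Vandergheynst, D.~Kressner, P.~Frossard. Distributed signal processing via Chebyshev polynomial approximation. \emph{IEEE Trans.\ Signal Inf.\ Process.\ Netw.}, 2018.

H.-I.~Su, A.~El Gamal. Distributed lossy averaging. arXiv:0901.4134, 2009.

M.~T.~Toghani, C.~Uribe. Scalable average consensus with compressed communications. arXiv:2109.06996, 2021.

Y.~Wan, T.~Wei, M.~Song, L.~Zhang. Nearly optimal regret for decentralized online convex optimization. \emph{COLT}, 2024.

S.~Yang, W.~Yang, W.~Jiang, L.~Zhang. Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds. arXiv:2601.04907, 2026a.

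S.~Yang, W.~Yang, W.~Jiang, Y.~Wan, L.~Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026b.

Y.~Yang, P.~Grover, S.~Kar. Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling. arXiv:1601.06224, 2016.

X.~X.~Zheng et al. Quantitative error feedback for quantization noise reduction of filtering over graphs. arXiv:2506.01404, 2025.

H.~Zhou, X.~Wang, C.~Yao, M.~Song, Y.~Wan. Revisiting decentralized online convex optimization with compressed communication. arXiv:2607.01665, 2026.
\par}

\appendix

\section{Additional Related Work}\label{app:related}

Our question parallels the study of the overhead of running a network protocol over noisy links (Rajagopalan and Schulman, 1994; Braverman et al., 2016). The proof of Theorem~\ref{thm:lin} borrows from systems theory. Mullis and Roberts (1976) bound the roundoff noise of a state-space filter by its Hankel singular values. The factorization of divided differences is that of the Loewner framework (Mayo and Antoulas, 2007). The separation argument in Lemma~\ref{lem:norm} is a finite version of the lossless S-procedure (Megretski and Treil, 1993). Our determinant plays a role similar to that of the unstable poles in control under a signal-to-noise constraint (Braslavsky et al., 2007).

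In the proof of Theorem~\ref{thm:bits}, the orthogonality of the error increments is the distortion accumulation identity of Yang, Grover and Kar (2016). Collecting one contribution from each length scale is in the spirit of Braverman et al.\ (2020).

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:up}}

Let $E_j=\hat V_j-V_j$. We claim that
\begin{equation}\label{eq:V}
V_k=XT_k(A)+2\sum_{j=0}^{k-1}E_jT_{k-j}(A),\qquad k\ge1.
\end{equation}
Indeed, $V_1=(X+2E_0)A$ and $V_2=(X+2E_0)(2A^2-I)+2E_1A$. For $k\ge2$, the update reads $V_{k+1}=2V_kA-(V_{k-1}+2E_{k-1})+2E_kA$, and the claim follows from $T_{l+1}=2xT_l-T_{l-1}$. Consequently,
\begin{equation}\label{eq:Y}
Y-Xf(A)=4\sum_{j=0}^{K-1}E_jg_j(A),\qquad g_j=\sum_{k=j+1}^K\hat f(k)T_{k-j}.
\end{equation}
We have $|g_j(\cos\phi)|\le|\sum_{k>j}\hat f(k)e^{\mathrm ik\phi}|$. This sum is the convolution of $f(\cos\phi)$ with the kernel $\sum_{k=j+1}^Ke^{\mathrm ik\phi}$, whose modulus on $[-\pi,\pi]$ is at most $\min\{K,\pi/|\phi|\}$. The mean of this bound is $\Lambda$, so $\norm{g_j(A)}_2\le\Lambda$.

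Write $\delta^2=(1-\omega)^M$ and $|Z|=(\E\Frob Z^2)^{1/2}$.

\emph{(a)} Lemma~\ref{lem:fcc} gives $|E_j|\le\delta|V_j|$, where $\delta\le\sqrt\epsilon/(8\Lambda K)$. By \eqref{eq:V} and induction, $|V_k|\le(1+2\delta)^k\Frob X\le2\Frob X$. Then \eqref{eq:Y} gives $|Y-Xf(A)|\le8\Lambda K\delta\Frob X\le\sqrt\epsilon\Frob X$.

\emph{(b)} The mean residual of $\mathtt{FCC}$ shrinks by $1-\omega$ in each round, so $\E\,\FCC(\vv,M)=(1-\delta^2)\vv$. Hence the $E_j$ are martingale differences, and
\[
|E_j|^2\le\frac{\delta^2-\delta^4}{(1-\delta^2)^2}|V_j|^2\le2\delta^2|V_j|^2,\qquad \delta^2\le\frac\epsilon{64\Lambda^2K}.
\]
The terms of \eqref{eq:V} and \eqref{eq:Y} are now orthogonal. Thus $|V_k|^2\le(1+8\delta^2)^k\Frob X^2\le2\Frob X^2$ and $|Y-Xf(A)|^2\le64\Lambda^2K\delta^2\Frob X^2\le\epsilon\Frob X^2$.

\emph{(c)} The entries of $E_0,\dots,E_{K-1}$ have mean zero and variance at most $\Delta^2/4$. They are uncorrelated with each other and with $X$. By \eqref{eq:Y}, each entry of the output has mean squared error at most $4K\Lambda^2\Delta^2=\epsilon$. By \eqref{eq:V}, each entry of $\hat V_k$ has second moment at most $1+K\Delta^2\le2$. The code of Elias (1975), with a sign bit, writes an integer $z$ in at most $l+2\log_2(l+1)+2$ bits, where $l=\log_2(1+|z|)$. Our integers satisfy $\E|z|\le\sqrt2/\Delta$. Jensen's inequality gives $\frac12\log_2(K/\epsilon)+O(\ln\ln(K/\epsilon))$ bits for each of the $Kd$ entries that a learner sends. \qed

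\subsection{Proof of Theorem~\ref{thm:lin}}

Both lower bounds use the Hankel matrices $H(g,s)=(\hat g(i+j+s))_{i,j\in[K]}$. We write $f_\alpha(x)=f(\alpha x)$.

\begin{lemma}\label{lem:hankel}
As $K\to\infty$, let $\alpha\in[\frac12,1]$ tend to $1$ and let $s=o(K)$ be a nonnegative integer. Then $H(f_\alpha,s)$ has at least $(\kappa-o(1))K$ singular values that are at least $\sigma$. Here $(\kappa,\sigma)=(1,\frac14)$ for $f=T_K$, and $(\kappa,\sigma)=(\gamma^2/40,\gamma/10)$ for $f$ as in Theorem~\ref{thm:osc}.
\end{lemma}

We prove Theorems~\ref{thm:lin} and~\ref{thm:bits} for both kinds of filters, with the factor $\kappa$ in the bounds.

If $N\ge n/2$, the claims follow from $\mu\ge\omega$. So assume $n>2\max\{N,K\}$. The eigenvalues of $A$ are $\cos(2\pi k/n)$, and the mean over them of a polynomial of degree less than $n$ equals its average $\av\cdot$.

Let $\tau=\sqrt{1-\omega}$ and define $\Xi_t$ by $Q_t=\omega Z_t+\tau\Xi_t$. Take one coordinate and one eigenvector of $A$, with eigenvalue $x$. Let $\xi_0,\xi_t,q_t,y$ be the corresponding components of $X,\Xi_t,Q_t,Y$. After absorbing the factor $\omega/\tau$ into $\vb$, the equations \eqref{eq:lin} become
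\begin{equation}\label{eq:sys}
W(x)\vq=\vb\,\xi_0+\vxi,\qquad y=a\xi_0+(\vc+x\vc')^\top\vq,\qquad W(x)=W_0-xW_1.
\end{equation}
Here $W_0\in\R^{N\times N}$ is lower triangular with diagonal entries $1/\tau$, and $W_1$ is strictly lower triangular. This form is preserved if each pair $(q_t,\xi_t)$ is rescaled by a positive number. Set
\[
R(x)=W(x)^{-1},\qquad \vl(x)^\top=(\vc+x\vc')^\top R(x),\qquad g(x)=a+\vl(x)^\top\vb.
\]
These are polynomials of degree at most $N$, and $y=g\xi_0+\vl^\top\vxi$.

\begin{lemma}\label{lem:norm}
After deleting redundant rounds and rescaling, we have
\[
\av{\Frob R^2}\le N,\qquad\av{(g-f)^2}\le2\epsilon,\qquad\av{\norm{R\vb}^2}\av{\norm\vl^2}\le\Phi,
\]
where $\Phi=2\epsilon$ in case (a) and $\Phi=\epsilon\omega N$ in case (b).
\end{lemma}

Deleting rounds only lowers $N$, so we work with the reduced algorithm.

\emph{Step 1: $W_1$ has many large singular values.} The identity $R(x)-R(x')=(x-x')R(x)W_1R(x')$ gives
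\begin{equation}\label{eq:loewner}
\frac{g(x)-g(x')}{x-x'}=\bigl(\vl(x)^\top W_1+\vc'^\top\bigr)R(x')\vb.
\end{equation}
With $x'=\cos\psi$, we also have the classical expansion
\[
\frac{T_p(x)-T_p(x')}{x-x'}=\frac{\sin p\psi}{\sin\psi}+2\sum_{i=1}^{p-1}T_i(x)\frac{\sin(p-i)\psi}{\sin\psi}.
\]
Multiply \eqref{eq:loewner} by $T_i(x)\sin\psi\sin j\psi$, for $i,j\in[K]$, and average over $x$ and $x'$. The left side becomes $\hat g(i+j)$. The term with $\vc'$ vanishes because $\av{T_i}=0$. Hence
\[
H(g,0)=FW_1G^\top,
\]
where $F$ has rows $\av{T_i\vl^\top}$ and $G$ has rows $\av{\sin\psi\sin j\psi\,(R\vb)^\top}$. Bessel's inequality gives $\Frob F^2\le\frac12\av{\norm\vl^2}$ and $\Frob G^2\le\frac12\av{\norm{R\vb}^2}$.

Next, $\Frob{H(g,0)-H(f,0)}^2\le\frac K2\av{(g-f)^2}\le K\epsilon$. So only $o(K)$ singular values of this difference exceed $\sigma/2$. Let $k_0=\lceil K/\ln K\rceil$. By Lemma~\ref{lem:hankel} and Weyl's inequalities for sums and products, there is $r=(\kappa-o(1))K$ with
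\[
\frac\sigma2\le s_{r+2k_0}(H(g,0))\le s_{k_0+1}(F)\,s_r(W_1)\,s_{k_0+1}(G)\le\frac{\sqrt\Phi}{2k_0}s_r(W_1).
\]
Thus $s_r(W_1)\ge\sigma k_0/\sqrt\Phi$.

\emph{Step 2: the determinant.} Restrict $W(x)$ to the top $r$ left and right singular vectors of $W_1$. The determinant of this $r\times r$ matrix is a polynomial of degree $r$ whose leading coefficient has modulus at least $s_r(W_1)^r$. Its modulus at $x$ is at most $\prod_{j\le r}s_j(W(x))$. Since $\av{\ln|x-z|}\ge-\ln2$ for every $z\in\mathbb C$, we get
\[
\Bigl\langle\sum_{j\le r}\ln s_j(W)\Bigr\rangle\ge r\ln\frac{\sigma k_0}{2\sqrt\Phi}.
\]
On the other hand, $\det W(x)=\tau^{-N}=e^{N\mu/2}$ for every $x$. Using $\ln(1/s)\le(s^{-2}-1)/2$,
\[
\sum_{j\le r}\ln s_j(W)=\frac{N\mu}2+\sum_{j>r}\ln\frac1{s_j(W)}\le\frac{N\mu+\Frob R^2-(N-r)}2.
\]
The right side has average at most $(N\mu+r)/2$. Therefore
\[
N\mu\ge r\ln\frac{\sigma^2k_0^2}{4e\Phi}.
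\]
In case (a), this is $(\kappa-o(1))K\ln(K^2/\epsilon)$. In case (b), we may assume $N\mu\le K\ln(K/\epsilon)$. Then $\Phi\le\epsilon K\ln(K/\epsilon)$, and the bound is at least $(\kappa-o(1))K\ln(K/\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:bits}}

\emph{Step 1: the network.} For large $K$, choose $m\in[K/\ln K,2K/\ln K]$ such that $m-1$ is a prime congruent to $1$ modulo $4$. Lubotzky et al.\ (1988) construct connected bipartite $m$-regular graphs of arbitrarily large girth whose second adjacency eigenvalue is at most $2\sqrt{m-1}$. Take one of girth greater than $2(N+K)+1$, and call its vertices \emph{lanes}. By K\H{o}nig's theorem, its edges split into perfect matchings with colors $1,\dots,m$. Let $O_j$ be the orthogonal matrix, indexed by lanes, that acts on each edge of color $j$ as a plane rotation with sine $m^{-1/2}$.

Each lane has \emph{left} positions $1-K,\dots,0$, \emph{middle} positions $1,\dots,2m$, and \emph{right} positions $2m+1,\dots,2m+K$. Put $O^{(s)}=O_j$ if $s=2j-1$ with $j\in[m]$, and $O^{(s)}=I$ otherwise. Set
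\[
\nu=\lceil\ln K\rceil,\qquad\alpha=\Bigl(1+\frac\nu{2\sqrt m}\Bigr)^{-1}=1-o(1).
\]
Let $B$ be the symmetric matrix, in blocks indexed by positions, whose only nonzero blocks are $B_{s+1,s}=B_{s,s+1}^\top=\frac\alpha2O^{(s)}$. It has negative entries. To remove them, we place $\nu$ learners at each position of each lane and define
\[
A=B\otimes I_\nu+(B^-+D_0)\otimes\one\one^\top,\qquad P=(I+A)/2.
\]
Here $B^-=\max\{-B,0\}$ entrywise, and the diagonal matrix $D_0$ makes every row of $A$ sum to one.

\begin{lemma}\label{lem:gap}
The matrix $P$ satisfies Assumption~\ref{ass:P}, and $\rho=\Theta(K^{-2})$.
\end{lemma}

\emph{Step 2: the target.} At each position of each lane, take the components of the $\nu$ inputs and outputs along a fixed orthonormal basis of $\one^\perp$. This leaves $d(\nu-1)$ independent standard Gaussian signals, on each of which $A$ acts as $B$.

Conjugate $B$ by the block diagonal matrix with blocks $O^{(s-1)}\cdots O^{(1-K)}$. The result is a union of disjoint paths with edge weights $\alpha/2$. Hence the left-to-left and right-to-right blocks of $f(B)$ are multiples of the identity. The block from position $1-j$ to position $2m+i$, for $i,j\in[K]$, equals
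\[
H_{ij}\,O,\qquad\text{where }H=H(f_\alpha,2m-1)\text{ and }O=O_m\cdots O_1.
\]
To see this, note that a walk on $\mathbb Z$ of length at most $K$ between these positions stays within the range of positions. So the entry is that of the infinite path, whose symbol is $\alpha\cos\phi$. By Lemma~\ref{lem:hankel}, $s_r(H)\ge\sigma$ for some $r=(\kappa-o(1))K$. Choose an $r\times K$ matrix $\Gamma$ with $\norm\Gamma_2\le1/\sigma$ such that $\Gamma H$ has orthonormal rows.

\emph{Step 3: reduction to a line.} Fix a lane $u$ whose learners have total mean squared error at most the average $\epsilon d\nu(2K+2m)$. The lanes within distance $N+K$ of $u$ form a tree. Replace every message that enters this tree from outside by the first word of its code. In $N$ rounds, this changes neither the messages within lane $u$ nor its outputs.

Now form $m+2$ parties. Parties $0$ and $m+1$ are the left and right parts of lane $u$. Party $j\in[m]$ consists of positions $2j-1$ and $2j$ of lane $u$, together with the branch of the tree behind the edge of color $j$ at $u$. The parties lie on a line, and consecutive parties share $\nu$ links. Let $\Pi_j$ be the transcript between parties $j$ and $j+1$. Let $\W$ consist of all random bits, all middle inputs, and all inputs of lane $u$. If the algorithm has cost $\beta$, then prefix-freeness gives, in nats,
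\begin{equation}\label{eq:cost}
\HH(\Pi_j\mid\W)\le2\nu\beta\ln2.
\end{equation}

Let $X_v^{\rm L},X_v^{\rm R}\in\R^{K\times d(\nu-1)}$ be the projected left and right inputs of lane $v$. Up to functions of $\W$, the right and left targets of lane $u$ are $\sum_{v\ne u}O_{uv}HX_v^{\rm L}$ and $\sum_{v\ne u}O_{vu}HX_v^{\rm R}$. Define
\[
\xi_j^+=\sqrt m\sum_{v\in\text{branch }j}O_{uv}\Gamma HX_v^{\rm L},\qquad\xi_j^-=\sqrt m\sum_{v\in\text{branch }j}O_{vu}\Gamma HX_v^{\rm R}.
\]
Each color occurs once in $O$, so mass that has left $u$ for a branch stays in that branch. Thus the entries of $\xi_j^+$ and $\xi_j^-$ have variances $(1-1/m)^{m-j}$ and $(1-1/m)^{j-1}$, which lie in $[1/e,1]$. All these entries are independent Gaussians, independent of $\W$.

Party $m+1$ estimates $S^+=\sum_j\xi_j^+$, and party $0$ estimates $S^-=\sum_j\xi_j^-$. With $D=2rd(\nu-1)$, their total mean squared error is at most
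\[
m\sigma^{-2}\epsilon d\nu(2K+2m)=\eta mD,\qquad\text{where }\eta=\Theta(\epsilon).
\]

\emph{Step 4: errors accumulate.} For $0\le j\le m$, set
\[
S_j=\Bigl(\sum_{i\le j}\xi_i^+,\ \sum_{i>j}\xi_i^-\Bigr)\in\R^D,\qquad\hat S_j=\E[S_j\mid\Pi_j,\W].
\]
Let $\mathcal F_j$ be generated by $\W$, $\Pi_j$ and the inputs of the parties after $j$. These data determine $\Pi_{j+1}$, so $\mathcal F_j$ decreases with $j$. Given $\W$, the inputs that produce a given value of $\Pi_j$ form a product set across the cut. Hence the two sides remain independent given $(\Pi_j,\W)$, and the first half of $S_j-\hat S_j$ equals $S^+-\E[S^+\mid\mathcal F_j]$.

This process has orthogonal increments and vanishes at $j=0$. At $j=m$, its second moment is at most the error of party $m+1$, whose estimate is $\mathcal F_m$-measurable. The second half is handled symmetrically. So the following lemma applies.

\begin{lemma}\label{lem:walk}
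Let $S_0,\dots,S_m\in\R^D$ have independent centered Gaussian increments, independent of $\W$, with covariances between $I/e$ and $I$. Let $\hat S_j$ be a square-integrable function of $(\Pi_j,\W)$, where $\HH(\Pi_j\mid\W)\le\bar H$. Suppose that $S_j-\hat S_j$ has orthogonal increments whose second moments sum to at most $\eta mD$. Then, as $\min\{m,1/\eta\}\to\infty$ and uniformly in $D$,
\[
\bar H\ge(1-o(1))\frac D2\ln\frac m\eta.
\]
\end{lemma}

Together with \eqref{eq:cost}, this gives
\[
\beta\ge(1-o(1))\frac{\nu-1}\nu\cdot\frac{rd}2\log_2\frac m\eta=(\kappa-o(1))\frac{Kd}2\log_2\frac K\epsilon.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:osc}}

The first claim was proved above, with $\kappa=\gamma^2/40$. For the second, we show that $f(x)=p_K(\frac{1+x}2)/\sqrt2$ is a filter with total variation $\Omega(K)$.

Let $\lambda\in[0,1)$ and $e_k=p_k^2-2\lambda p_kp_{k-1}+p_{k-1}^2$. By \eqref{eq:acc}, $p_{k+1}-\lambda p_k=-\theta(p_{k-1}-\lambda p_k)$. Therefore
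\[
e_{k+1}=(1-\lambda^2)p_k^2+\theta^2(p_{k-1}-\lambda p_k)^2\le(1-\lambda^2)p_k^2+(p_{k-1}-\lambda p_k)^2=e_k.
\]
Hence $(1-\lambda^2)p_K^2\le e_0=2(1-\lambda)$, and $|p_K|\le\sqrt2$. So $f$ is a filter, and Theorem~\ref{thm:up} applies to it.

For $\lambda\in[\frac14,\frac34]$, define $\phi$ by $\cos\phi=(1+\theta)\lambda/(2\sqrt\theta)$. This is less than $1$ because $\theta\ge1/2$. As in Yang et al.\ (2026b), solving the recurrence gives $p_K=\theta^{K/2}(\cos K\phi+b(\lambda)\sin K\phi)$ for some coefficient $b(\lambda)$. The angle $\phi$ sweeps an interval of length at least $1/2$, and $p_K=(-1)^j\theta^{K/2}$ at $\phi=j\pi/K$. So the total variation of $p_K$ is at least $2\theta^{K/2}(K/(2\pi)-2)$. Both networks have $\rho=O(K^{-2})$, and thus $\theta^{K/2}\ge e^{-K\sqrt{\rho/2}}=\Omega(1)$. \qed

\section{Proof of Supporting Lemmas}

\subsection{Proof of Lemma~\ref{lem:hankel}}

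Write $H=H(f_\alpha,s)$ and $F(\phi)=f(\alpha\cos\phi)$. The Fourier coefficients of $F$ are $F_p=\hat f_\alpha(|p|)$. A Hankel matrix formed from the Fourier coefficients of a function is a block of the operator of multiplication by that function. Its spectral norm is therefore at most the supremum of the function.

\emph{Oscillating filters.} The Cauchy--Schwarz inequality and Parseval's identity give $(\gamma K/\pi)^2\le2\sum_{p=1}^Kp^2F_p^2$. Hence, for large $K$,
\[
\Frob H^2=\sum_{p=1}^K(p-s-1)_+F_p^2\ge\frac{\gamma^2K}{2\pi^2}-(s+1)\ge\frac{\gamma^2K}{25}.
\]
Singular values below $\gamma/10$ contribute at most $\gamma^2K/100$, and each other one contributes at most $1$. So at least $3\gamma^2K/100$ singular values are at least $\gamma/10$.

\emph{The filter $T_K$.} Let $\psi(\phi)=\arccos(\alpha\cos\phi)$ on $(0,\pi)$, extended as an odd function, and let $w=e^{\mathrm iK(\psi-\phi)}$. The Fourier coefficients $w_p$ are real, $\sum_pw_p^2=1$, and $2F_p=w_{p-K}+w_{-p-K}$.

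We have $0\le\psi'\le1$ and $\int_0^\pi(1-\psi')=2\arccos\alpha$. Counting its two jumps, $w$ has total variation at most $v=4K\arccos\alpha+4=o(K)$ on the circle. Since $|w|=1$, for $t>0$,
\[
\sum_pw_p^2(2-2\cos pt)=\frac1{2\pi}\int_{-\pi}^\pi|w(\phi+t)-w(\phi)|^2d\phi\le\frac{tv}\pi.
\]
Let $p_0=\sqrt{Kv}=o(K)$. Averaging over $t\in[0,2/p_0]$ yields $\sum_{|p|\ge p_0}w_p^2\le v/(\pi p_0)=o(1)$.

Write $2H=H'+H''$ with $H'_{ij}=w_{i+j+s-K}$ and $H''_{ij}=w_{-i-j-s-K}$. Then $\Frob{H''}^2=o(K)$. Every $w_p$ with $|p|<p_0$ occurs $K-o(K)$ times in $H'$, so $\Frob{H'}^2\ge K-o(K)$, while $\norm{H'}_2\le1$. With $o(K)$ exceptions, the singular values of $H'$ thus exceed $3/4$ and those of $H''$ are below $1/4$. Weyl's inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}

A second subscript denotes a column.

\emph{Case (b).} Let $X$ be standard Gaussian. Both compressors satisfy $\E\,\C(\vv)=\omega\vv$ and $\E\norm{\C(\vv)}^2=\omega\norm\vv^2$. Given the past, the columns of $\Xi_t$ are therefore independent and centered, and $\E\norm{\Xi_{t,i}}^2=\E\norm{Q_{t,i}}^2$. By the symmetry of the cycle, this number does not depend on $i$. Delete the rounds in which it is zero, and rescale the others so that it equals $d$.

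Distinct columns of $X,\Xi_1,\dots,\Xi_N$ now have expected inner product zero, and each has second moment $d$. Computing $\sum_t\E\Frob{Q_t}^2$ and the output error in the eigenbasis gives
\[
\av{\norm{R\vb}^2+\Frob R^2}=N,\qquad\av{(g-f)^2+\norm\vl^2}\le\epsilon.
\]
The diagonal entries of $R$ equal $\tau$, so $\Frob R^2\ge(1-\omega)N$ and $\av{\norm{R\vb}^2}\le\omega N$. All three claims follow.

\emph{Case (a).} Regard $X,Q_1,\dots,Q_N$ as free variables, so that each $Z_{t,i}$ is a linear form in their columns. For a deterministic compressor, a round is redundant if its form $Z_t$ is zero or repeats an earlier one. Delete such rounds until none is left. The forms $Z_{t,i}$ are then nonzero and pairwise distinct, because for $n\ge5$ the support of such a form determines $i$.

Call an assignment of the variables \emph{admissible} if $\norm{Q_{t,i}-Z_{t,i}}\le\tau\norm{Z_{t,i}}$ for all $t,i$. We claim that every admissible assignment with $d-1$ rows satisfies
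\begin{equation}\label{eq:adm}
\Frob{Y-Xf(A)}^2\le\epsilon\Frob X^2.
\end{equation}
There is a one-row assignment for which all the inequalities are strict. It is built round by round, by perturbing until every $Z_{t,i}$ is nonzero and then setting $Q_t=Z_t$. Append a small multiple of it as row $d$, and perturb slightly so that the vectors $Z_{t,i}$ are distinct. The result is a run of the algorithm with the contractive compressor that maps each $Z_{t,i}$ to $Q_{t,i}$ and fixes all other vectors. Letting the perturbations vanish proves \eqref{eq:adm}.

Expanding the squares gives
\[
\norm{Q_{t,i}-Z_{t,i}}^2-\tau^2\norm{Z_{t,i}}^2=\frac{\tau^2}\omega\bigl(\norm{\Xi_{t,i}}^2-\norm{Q_{t,i}}^2\bigr).
\]
So admissibility means $\norm{\Xi_{t,i}}\le\norm{Q_{t,i}}$. Let $\mathcal S\subset\R^{N+1}$ be the convex hull of the vectors
\[
\bigl((y-f(x)\xi_0)^2-2\epsilon\xi_0^2,\ q_1^2-\xi_1^2,\ \dots,\ q_N^2-\xi_N^2\bigr),
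\]
where $x$ is an eigenvalue, $(\xi_0,\vxi)$ is a unit vector, and $(\vq,y)$ solves \eqref{eq:sys}. This set is compact.

Suppose that $\mathcal S$ contains a nonnegative vector. By Carath\'eodory's theorem, it is a convex combination of $N+2$ of the vectors above. For one with $x=\cos(2\pi k/n)$, let $\Psi$ be the $2\times n$ matrix with columns $(\cos\frac{2\pi ki}n,\sin\frac{2\pi ki}n)^\top$. It has unit columns and satisfies $\Psi A=x\Psi$. Multiply each scalar variable by $\Psi$ and by the square root of the weight of that vector, and stack the results. This is an admissible assignment with $2N+4\le d-1$ rows, which we pad with zeros, and its squared error is at least $2\epsilon\Frob X^2$. By \eqref{eq:adm}, $X=0$. Admissibility then forces $Z_t=Q_t=\Xi_t=0$ for all $t$, which contradicts the normalization of $(\xi_0,\vxi)$.

Hence $\mathcal S$ is strictly separated from the nonnegative orthant, and some nonnegative weights give a linear functional that is negative on $\mathcal S$. By compactness, we may take all the weights positive, and we normalize the first to be $1$. Rescale $(q_t,\xi_t)$ by the square root of its weight. Then, at every eigenvalue and for all $(\xi_0,\vxi)$,
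\[
(y-f(x)\xi_0)^2+\norm\vq^2\le2\epsilon\xi_0^2+\norm\vxi^2.
\]
Taking $\xi_0=0$ gives $\norm R_2\le1$ and $\norm\vl\le1$. Taking $\vxi=0$ gives $(g-f)^2+\norm{R\vb}^2\le2\epsilon$. It remains to average over the eigenvalues. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

The matrix $B\otimes I_\nu+B^-\otimes\one\one^\top$ is symmetric and nonnegative. Each position meets at most one rotation, so its row sums are at most $\frac\alpha2(2+\nu/\sqrt m)=1$. Thus $D_0\ge0$, $A$ is doubly stochastic, and $P\succeq0$.

On vectors that sum to zero over each group of $\nu$ learners, $A$ has norm at most $\alpha\le1-\Omega(m^{-1/2})$. It remains to consider vectors $z(u,s)$ that are constant on each group. For these, neighboring positions of a lane are joined with weight $\Omega(1)$, and neighboring lanes with weight $\Omega(m^{-1/2})$.

Let $\mathcal E$ be the Dirichlet form of $z$, let $\mathcal E_u$ be its part inside lane $u$, and let $\bar z_u$ and $\bar z$ be the means over lane $u$ and over the network. The Cauchy--Schwarz inequality gives $(z(u,s)-\bar z_u)^2=O(K)\mathcal E_u$. Summing over neighboring lanes, $\sum_{u\sim v}(\bar z_u-\bar z_v)^2=O(Km)\mathcal E$. The Laplacian of the lane graph has gap $\Omega(m)$, so $\sum_u(\bar z_u-\bar z)^2=O(K)\mathcal E$. Therefore $\sum_{u,s}(z(u,s)-\bar z)^2=O(K^2)\mathcal E$, and $\rho=\Omega(K^{-2})$.

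Conversely, take $z(u,2m+i)=\sin\frac{\pi i}{K+1}$ on the right part of one lane, and zero elsewhere. Its Dirichlet form is $O(1/K)$ and its squared distance from the constants is $\Omega(K)$. Hence $\rho=O(K^{-2})$. \qed

\subsection{Proof of Lemma~\ref{lem:walk}}

All differential entropies $\hh$ and mutual informations $\II$ are conditional on $\W$. By increasing $\eta$ slightly, we may assume that $1/\eta\ge2$ is an integer. Let $G,G_i,G_i'$ be standard Gaussian vectors in $\R^D$, independent of each other and of everything else. The function $h_j(s)=\hh(\hat S_j+\sqrt s\,G)$ is nondecreasing in $s$. We first show that, for every integer $1\le\ell\le m/2$,
\begin{equation}\label{eq:scale}
\sum_{j=\ell}^m\bigl(h_j(\ell)-h_j(\eta\ell)\bigr)\le3Dm+\ell\bar H.
\end{equation}

Let $j_0<j_1<\dots<j_t$ be one residue class modulo $\ell$ in $\{0,\dots,m\}$. Then $t\ell\ge\max\{\ell,m-2\ell\}\ge m/3$. Put $U_0=V_0=\hat S_{j_0}$ and, for $i\in[t]$,
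\[
U_i=\hat S_{j_i}+\sqrt{\eta\ell}\,G_i,\qquad V_i=U_i+\sqrt{(1-\eta)\ell}\,G_i'.
\]
Let $U,V,G'$ collect the indices $i\in[t]$. We have $h_{j_i}(\ell)-h_{j_i}(\eta\ell)=\II(G_i';V_i)$. The $G_i'$ are independent of each other and of $\Pi_{j_0}$, so
\begin{equation}\label{eq:class}
\sum_{i=1}^t\II(G_i';V_i)\le\II(G';V\mid\Pi_{j_0})=\hh(V\mid\Pi_{j_0})-\hh(U\mid\Pi_{j_0}).
\end{equation}

Let $\nabla U,\nabla V,\nabla S\in\R^{tD}$ be the sequences of consecutive differences along the class. Given $(\Pi_{j_0},\W)$, the maps $U\mapsto\nabla U$ and $V\mapsto\nabla V$ preserve volume. By orthogonality, the differences of $S-\hat S$ have total second moment at most $\eta mD\le3\eta\ell tD$. Hence
\[
\E\norm{\nabla U-\nabla S}^2\le5\eta\ell tD,\qquad\E\norm{\nabla V}^2\le7\ell tD.
\]
A Gaussian maximizes entropy for a given second moment. This gives the first two inequalities below, and the third follows by conditioning on everything except the $G_i$:
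\begin{align*}
\hh(V\mid\Pi_{j_0})&\le\tfrac{tD}2\ln(2\pi e\cdot7\ell),\\
\II(\nabla S;\nabla U)&\ge\hh(\nabla S)-\hh(\nabla S-\nabla U)\ge\tfrac{tD}2\ln\tfrac1{5e\eta},\\
\hh(\nabla U\mid\nabla S)&\ge\tfrac{tD}2\ln(2\pi e\,\eta\ell).
\end{align*}
Adding the last two lines bounds $\hh(\nabla U)$, and therefore
\[
\hh(U\mid\Pi_{j_0})\ge\hh(\nabla U)-\bar H\ge\tfrac{tD}2\ln\bigl(2\pi e\cdot\tfrac\ell{5e}\bigr)-\bar H.
\]
So \eqref{eq:class} is at most $\frac{tD}2\ln(35e)+\bar H\le3tD+\bar H$. Summing over the $\ell$ classes proves \eqref{eq:scale}.

Now let $L=\lfloor m/\ln m\rfloor$. Let $\ell$ range over $L$ and the powers $1,\eta^{-1},\eta^{-2},\dots$ below $L$. The intervals $[\eta\ell,\ell]$ cover $[\eta,L]$. There are at most $2\ln(L/\eta)/\ln(1/\eta)$ of them, and the values of $\ell$ sum to at most $3L$. Since each $h_j$ is nondecreasing, \eqref{eq:scale} gives
\[
\sum_{j=L}^m\bigl(h_j(L)-h_j(\eta)\bigr)\le\frac{6Dm\ln(L/\eta)}{\ln(1/\eta)}+3L\bar H.
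\]
On the other hand, $h_j(L)\ge\frac D2\ln(2\pi eL)$ and $h_j(\eta)\le\bar H+\frac D2\ln(2\pi e\eta)$. So each term on the left is at least $\frac D2\ln(L/\eta)-\bar H$. Rearranging,
\[
(m+1+2L)\,\bar H\ge\Bigl(m+1-L-\frac{12m}{\ln(1/\eta)}\Bigr)\frac D2\ln\frac L\eta.
\]
The lemma follows because $L=o(m)$ and $\ln(L/\eta)=(1-o(1))\ln(m/\eta)$. \qed

\end{document}
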